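\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\Haj}{\mathrm{HAJ}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\lims}{\xrightarrow{\rho_n}}
\newcommand{\limd}{\xrightarrow{d}}

\title{A direct proof of asymptotic normality under\\ convergent network interference}
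\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When units interfere along a dense graph, one treatment assignment can move a constant
fraction of all outcomes. Park and Wager showed that the Horvitz--Thompson and H\'ajek
estimators of the average direct effect are nevertheless asymptotically normal, provided that
the finite populations converge in the sense of graph limits. Their proof couples the given
population to a random one and imports a central limit theorem for random graphs. In this
paper, we give a short proof of their full theorem that needs neither step. One use of the
Efron--Stein inequality linearizes the sum of the outcomes, and one $L^1$ estimate identifies
the limit of its coefficients. Both estimators follow from this single calculation. The argument
also works under weaker degree conditions, which cover the half graph that Park and Wager
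studied by simulation.
\end{abstract}

\section{Introduction}

In a design-based analysis of a network experiment, the exposure graph and the potential
outcomes are fixed, and only the treatments are random. If neighborhoods are small, most pairs
of outcomes are independent and normal approximation follows from local dependence. If
neighborhoods are large, every pair of outcomes may be dependent, and some other structure is
needed.

\citet{PW} found such a structure in the theory of graph limits. They assume that an outcome
depends smoothly on the fraction of treated neighbors, and that the graphs and outcome
functions converge jointly. Their main theorem gives Gaussian limits, with explicit variances,
for two standard estimators of the average direct effect. To prove it, they sample a second
population from the limit object and apply the superpopulation central limit theorem of
\citet{LW}. They then carry the conclusion back to the fixed population. This requires the
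linearization lemma of \citet{LW}, convergence theorems for sampled graphs
\citep{BCLSV,BCCZ}, tail and moment bounds for random degrees, and a three-part comparison of
the two populations that tracks several exceptional sets of vertices.

In this paper, we prove the same theorem without any of these ingredients. We study the plain
sum of the observed outcomes. Switching one treatment changes this sum by a nearly
deterministic amount, so the Efron--Stein inequality shows that the sum is nearly linear in the
treatments. The coefficients involve the adjacency matrix divided by the degrees. When we
estimate them in $L^1$, the degrees cancel, and their convergence can be read off from the cut
norm. Lindeberg's theorem then applies. The two estimators are handled by rescaling and
recentering the outcome functions. The complete proof occupies Appendices
\ref{app:lin}--\ref{app:main}, and it relies only on the textbook facts in Section
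\ref{sec:tools}.

\subsection{Related Work}

The notion of convergence used here and Theorem \ref{thm:main} are due to \citet{PW}. While
discussing extensions, they suggest that a proof working directly from convergence might be
possible and might weaken their conditions. We carry this out for their model. We keep two of
their ideas: difference quotients give convergence of derivatives, and a fourth moment controls
the units of large degree.

The linear approximation to the estimators and the form of the limiting variances go back to
\citet{LW}. Their Lemma 2 expands each outcome to third order and bounds the resulting terms
separately, using the Hanson--Wright inequality among other tools. Our Lemma \ref{lem:lin}
replaces that analysis with the inequality of \citet{ES}. Discrete derivatives in the
treatments have appeared before in the study of interference. \citet{Chin} uses them, through
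the method of \citet{Chatterjee}, to prove normality under approximately local interference,
and \citet{PWjack} use a generalization of the Efron--Stein inequality for variance estimation.
For design-based limit theorems under other restrictions on the outcomes, see \citet{LLL} and
the further work surveyed in \citet[Section 1.1]{PW}.

On the graph side, we work in the framework of \citet{LS} and \citet{BCLSV,BCCZ}, but need only
the standard comparison between the cut norm and an operator norm. The closest precedent we
know for Lemma \ref{lem:op} is \citet{DGKR}, who show that normalized Laplacians of convergent
graphons converge when the limiting degree function is positive almost everywhere.

\section{Model and Preliminaries}

Sections \ref{sec:setting} and \ref{sec:conv} recall the framework of \citet{PW}, mostly in
their notation. Section \ref{sec:tools} lists the outside results that we use.

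\subsection{Problem Setting}\label{sec:setting}

Let $G_n$ be a simple undirected graph on $[n]=\{1,\dots,n\}$, identified with its adjacency
matrix. Write $j\sim i$ for adjacency and set $d_i=\deg(i)\vee 1$. The treatments
$W_1,\dots,W_n$ are independent $\mathrm{Ber}(\pi)$ variables, with $\pi\in(0,1)$ fixed. Under
anonymous interference, the outcomes are
\[
Y_i=f_i(W_i,R_i),\qquad R_i=\frac{1}{d_i}\sum_{j\sim i}W_j .
\]
Each $f_i$ belongs to the class $\F$ of functions $f:\{0,1\}\times[0,1]\to\R$ with
$|f|,|f'|,|f''|,|f'''|\le C$. Here $C$ is an arbitrary fixed constant, and primes always denote
derivatives in the last argument. A finite population is a deterministic pair $(G_n,v_n)$ with
$v_n=(f_1,\dots,f_n)$. Two elementary properties of the exposures will be useful:
\begin{equation}\label{eq:R}
R_i\text{ is independent of }W_i,\qquad \E[(R_i-\pi)^2]\le 1/d_i .
\end{equation}
Indeed, this expectation equals $\pi^2$ for an isolated unit and $\pi(1-\pi)/d_i$ for any other.

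The estimand is the average direct effect
$\overline\tau_n=n^{-1}\sum_i\E[f_i(1,R_i)-f_i(0,R_i)]$. With $\hat\pi=n^{-1}\sum_iW_i$, the
Horvitz--Thompson (HT) and H\'ajek estimators are
\[
\hat\tau_n^{\HT}=\frac1n\sum_{i=1}^n\left(\frac{W_i}{\pi}-\frac{1-W_i}{1-\pi}\right)Y_i,
\qquad
\hat\tau_n^{\Haj}=\frac1n\sum_{i=1}^n\left(\frac{W_i}{\hat\pi}-\frac{1-W_i}{1-\hat\pi}\right)Y_i .
\]
The latter may be given any value when $\hat\pi\in\{0,1\}$, an event of vanishing probability.

\subsection{Convergence of Finite Populations}\label{sec:conv}

Let $I_i=((i-1)/n,i/n]$. We identify a vector $g\in\R^n$ with the step function equal to $g(i)$
on $I_i$, and an $n\times n$ matrix with the corresponding step function on the squares
$I_i\times I_j$. The norm $\norm{\cdot}_p$ is always that of $L^p[0,1]$, so
$\norm{g}_p^p=n^{-1}\sum_i|g(i)|^p$. We write $v_n(\cdot,w,x)$ for the vector
$(f_i(w,x))_{i\in[n]}$. For an integrable function $A$ on $[0,1]^2$, the integral operator and
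the cut norm are
\[
(Ag)(t)=\int_0^1A(t,u)g(u)\,du,\qquad
\norm{A}_\square=\sup_{S,T}\left|\int_{S\times T}A\right|,
\]
where $S,T$ range over measurable subsets of $[0,1]$. A kernel is a nonnegative, symmetric,
integrable function $\cL$ on $[0,1]^2$. Its degree function is $\lambda=\cL1$.

\begin{definition}[\citealp{PW}]\label{def:conv}
Fix scale factors $\rho_n\in(0,1]$, a kernel $\cL$, and a map $\ell:[0,1]\to\F$ for which
$\ell(t,w,x)=\ell(t)(w,x)$ is jointly measurable. We write $(G_n,v_n)\lims(\cL,\ell)$ if the
units of each population can be relabeled so that both of the following hold:
\begin{enumerate}[label=(\alph*)]
\item $\norm{\rho_n^{-1}G_n-\cL}_\square\to0$;
\item $\norm{v_n(\cdot,w,x)-\ell(\cdot,w,x)}_1\to0$ for every $w\in\{0,1\}$ and $x\in[0,1]$.
\end{enumerate}
\end{definition}

Because the treatments are i.i.d., relabeling changes neither the estimand nor the law of any
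statistic studied below. We therefore assume throughout that (a) and (b) hold in the given
labeling.

\subsection{Standard Tools}\label{sec:tools}

\emph{Efron--Stein inequality} \citep[Theorem 3.1]{BLM}. For a real function $F$ of the
treatments, let $D_iF=F|_{W_i=1}-F|_{W_i=0}$. Then
\begin{equation}\label{eq:ES}
\Var(F)\le\pi(1-\pi)\sum_{i=1}^n\E[(D_iF)^2].
\end{equation}

\noindent\emph{Lindeberg's theorem} \citep[Section 3.4]{Durrett}. For each $n$, let
$X_{n1},\dots,X_{nn}$ be independent and centered, with $|X_{ni}|\le\varepsilon_n$ for constants
$\varepsilon_n\to0$. If $\sum_i\Var(X_{ni})\to\sigma^2<\infty$, then
$\sum_iX_{ni}\limd N(0,\sigma^2)$. The case $\sigma=0$ is Chebyshev's inequality.

\medskip
\noindent\emph{Vitali's theorem.} If $g_n\to g$ in $L^1[0,1]$ and the functions $g_n^2$ are
uniformly integrable, then $g\in L^2$ and $g_n\to g$ in $L^2$. Uniform integrability of $g_n^2$
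holds, for example, when $\norm{g_n}_4=O(1)$.

\medskip
\noindent\emph{The cut norm as an operator norm} \citep[Section 8.2]{Lovasz}. For integrable $A$
and bounded measurable $b$,
\begin{equation}\label{eq:cut}
\norm{Ab}_1\le4\norm{b}_\infty\norm{A}_\square .
\end{equation}
To see this, split $[0,1]$ by the sign of $A1_T$ to get $\norm{A1_T}_1\le2\norm{A}_\square$ for
every $T$, and then write $b=\int_0^{\norm{b}_\infty}(1_{\{b>r\}}-1_{\{b<-r\}})\,dr$.

\section{Central Limit Theorems}

We first state the hypotheses and the main theorem of \citet{PW}. Section \ref{sec:sketch}
presents the steps of our proof, and Section \ref{sec:weak} explains how the hypotheses can be
relaxed.

\begin{condition}[Scale Factors]\label{c:scale}
(a) Either $\rho_n=1$ for all $n$, or $\rho_n\to0$ and $n\rho_n\to\infty$.
(b) $\liminf_n\log\rho_n/\log n>-1$.
\end{condition}

\begin{condition}[Kernel]\label{c:kernel}
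(a) $\cL\in L^4([0,1]^2)$.
(b) There is $c>0$ such that $\int_0^1\min\{1,\cL(t,u)\}\,du\ge c$ for all $t$.
\end{condition}

\begin{condition}[Degree Profile]\label{c:deg}
(a) $\sum_i\deg(i)^4=O(n^5\rho_n^4)$.
(b) $\min_i\deg(i)=\Omega(n\rho_n)$.
\end{condition}

\begin{theorem}[\citealp{PW}, Theorem 1]\label{thm:main}
Suppose that $(G_n,v_n)\lims(\cL,\ell)$ and that Conditions \ref{c:scale}--\ref{c:deg} hold. For
$U$ uniform on $[0,1]$, put
\[
\cR=\frac{\ell(U,1,\pi)}{\pi}+\frac{\ell(U,0,\pi)}{1-\pi},\qquad
\cQ=\int_0^1\cL(U,u)\,\frac{\ell'(u,1,\pi)-\ell'(u,0,\pi)}{\lambda(u)}\,du .
\]
Then
\begin{align*}
\sqrt n\,(\hat\tau_n^{\HT}-\overline\tau_n)
&\limd N\Big(0,\ \pi(1-\pi)\,\E[(\cR+\cQ)^2]\Big),\\
\sqrt n\,(\hat\tau_n^{\Haj}-\overline\tau_n)
&\limd N\Big(0,\ \pi(1-\pi)\big(\Var(\cR+\cQ)+(\E[\cQ])^2\big)\Big).
\end{align*}
\end{theorem}

\subsection{Proof Sketch of Theorem \ref{thm:main}}\label{sec:sketch}

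The argument has three steps, each proved in full in the Appendix. The graph enters through an
operator $P_n$ on $\R^n$ and two vectors $e_n$ and $s_n$:
\[
(P_ng)(i)=\sum_{j\sim i}\frac{g(j)}{d_j},\qquad
e_n(i)=\frac{1}{\sqrt{d_i}},\qquad
s_n(i)=\sum_{j\sim i}\frac1{d_j}.
\]
By \eqref{eq:R}, $e_n(i)$ bounds the fluctuation of the exposure $R_i$. The number $s_n(i)$ is
the total weight that $W_i$ carries in the exposures of other units.

\subsubsection{Linearizing the Sum of the Outcomes}

Treating unit $i$ changes its own outcome and raises $R_j$ by $1/d_j$ for each neighbor $j$.
With exposures near $\pi$, the total change in the outcomes should be close to
\[
\psi_n(i)=f_i(1,\pi)-f_i(0,\pi)+(P_nh_n)(i),\qquad\text{where}\quad
h_n(j)=\pi f_j'(1,\pi)+(1-\pi)f_j'(0,\pi).
\]
The Efron--Stein inequality turns this into a bound that holds on every graph.

\begin{lemma}\label{lem:lin}
Every finite population satisfies
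\[
\frac1n\Var\left(\sum_{i=1}^nY_i-\sum_{i=1}^n\psi_n(i)W_i\right)
\le4C^2\left(\norm{e_n}_2^2+\norm{P_ne_n}_2^2\right).
\]
\end{lemma}

\subsubsection{Passing to the Graph Limit}

Both the coefficients and the error bound involve $P_n$ applied to a bounded vector, so one
convergence statement handles the two together. This is the only step that uses graph
convergence or Conditions \ref{c:scale}--\ref{c:deg}.

\begin{lemma}\label{lem:op}
Under the hypotheses of Theorem \ref{thm:main}:
\begin{enumerate}[label=(\alph*)]
\item $\norm{e_n}_2\to0$;
\item if $g_n\in\R^n$ are uniformly bounded and $g_n\to g$ in $L^1$, then
$P_ng_n\to\cL(g/\lambda)$ in $L^2$.
\end{enumerate}
\end{lemma}

\subsubsection{From the Sum to the Estimators}

Together with Lindeberg's theorem, the two lemmas give the following result.

\begin{proposition}\label{prop:sum}
Under the hypotheses of Theorem \ref{thm:main},
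\[
\frac1{\sqrt n}\sum_{i=1}^n(Y_i-\E[Y_i])\limd N\big(0,\ \pi(1-\pi)\norm{\psi}_2^2\big),
\]
where $\psi=\ell(\cdot,1,\pi)-\ell(\cdot,0,\pi)+\cL(h/\lambda)$ and
$h=\pi\ell'(\cdot,1,\pi)+(1-\pi)\ell'(\cdot,0,\pi)$.
\end{proposition}

The HT estimator is exactly the mean outcome of another convergent population, obtained by
multiplying $f_i(1,\cdot)$ by $1/\pi$ and $f_i(0,\cdot)$ by $-1/(1-\pi)$. To first order, the
error of the H\'ajek estimator has the same form once each treatment arm is centered. Thus
Proposition \ref{prop:sum} yields both parts of Theorem \ref{thm:main}.

\subsection{Weaker Conditions on the Degrees}\label{sec:weak}

The proof makes no use of Conditions \ref{c:scale}(b) and \ref{c:kernel}(a), or of third
derivatives. Adding a truncation to the proof of Lemma \ref{lem:op} also removes the uniform
lower bounds on degrees.

\begin{theorem}\label{thm:weak}
Theorem \ref{thm:main} remains true if Conditions \ref{c:scale}--\ref{c:deg} are replaced by the
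following: (i) $n\rho_n\to\infty$; (ii) $\lambda>0$ almost everywhere; (iii) the functions
$s_n^2$ are uniformly integrable.
\end{theorem}

As an example, take the half graph, in which distinct $i,j$ are adjacent when $i+j>n$. Its step
function converges almost everywhere, and hence in cut norm, to $\cL(t,u)=1_{\{t+u>1\}}$. Here
$\rho_n=1$ and $\lambda(t)=t$, so (i) and (ii) hold, while Conditions \ref{c:kernel}(b) and
\ref{c:deg}(b) fail. Since $d_j\ge j/2$, for $t\in I_i$ with $t<1$ we have
\[
s_n(t)\le\sum_{j=n-i+1}^n\frac2j\le2+2\log\frac{n}{n-i+1}\le2-2\log(1-t).
\]
The right side is square integrable, which gives (iii). Theorem \ref{thm:weak} therefore proves
the Gaussian limits that \citet[Section 5]{PW} observed numerically on the dense half graph.

Assumption (iii) cannot simply be omitted. Let $G_n$ be the disjoint union of a clique and a
star with $\lfloor n^{2/3}\rfloor$ leaves, and let $f_i(w,x)=wx$. These populations converge
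with $\rho_n=1$ and $\cL=1$. The star contributes zero to $\sqrt n\,\hat\tau_n^{\HT}$ when its
center is untreated, and an amount of order $n^{1/6}$ with high probability when its center is
treated. The contribution of the clique is independent of this, so
$\sqrt n\,(\hat\tau_n^{\HT}-\overline\tau_n)$ is not tight.

\section{Discussion}

The proof separates two roles of the assumptions. Approximate linearity comes from smoothness
and the degrees alone, since Lemma \ref{lem:lin} involves no limit object. Graph convergence
serves to identify the limit of the coefficients, and hence the variance.

Two questions raised by \citet{PW} are not addressed here. When degrees are bounded, $e_n$ does
not vanish, and nonlinear terms can contribute to the limiting variance. In addition, the
coefficients $\psi_n$ depend on unobserved derivatives, so variance estimation requires further
ideas.

\appendix

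\section{Linearization of the Sum of the Outcomes}\label{app:lin}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
Let $F=\sum_jY_j-\sum_j\psi_n(j)W_j$. Switching $W_i$ from $0$ to $1$ raises $R_j$ by $1/d_j$ if
$j\sim i$ and leaves every other $R_j$, including $R_i$, unchanged. By the mean value theorem,
\[
D_iF=f_i(1,R_i)-f_i(0,R_i)+\sum_{j\sim i}\frac{f_j'(W_j,\xi_{ij})}{d_j}-\psi_n(i)
\]
for some $\xi_{ij}\in[0,1]$ with $|\xi_{ij}-R_j|\le1/d_j$. Now replace $R_i$ and $\xi_{ij}$ by
$\pi$. Since $f_i$ and $f_j'$ are $C$-Lipschitz in their last argument,
\[
|D_iF|\le2C|R_i-\pi|+C\sum_{j\sim i}\frac{|R_j-\pi|+1/d_j}{d_j}
+\Bigg|\sum_{j\sim i}\frac{f_j'(W_j,\pi)-h_n(j)}{d_j}\Bigg|.
\]
The numerators in the last sum are independent, with mean zero and variance at most $C^2$.
Minkowski's inequality, \eqref{eq:R}, and $1/d_j\le e_n(j)$ therefore give
\[
\sqrt{\E[(D_iF)^2]}\le2C\,e_n(i)+2C\,(P_ne_n)(i)+C\Big(\sum_{j\sim i}d_j^{-2}\Big)^{1/2}.
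\]
Square this using $(x+y+z)^2\le3(x^2+y^2+z^2)$ and average over $i$. Because
$\sum_i\sum_{j\sim i}d_j^{-2}\le\sum_jd_j^{-1}=n\norm{e_n}_2^2$, we obtain
\[
\frac1n\sum_{i=1}^n\E[(D_iF)^2]\le15C^2\norm{e_n}_2^2+12C^2\norm{P_ne_n}_2^2 .
\]
The lemma follows from \eqref{eq:ES} and $\pi(1-\pi)\le1/4$.
\end{proof}

\section{Convergence of the Normalized Adjacency Operator}\label{app:op}

\begin{proof}[Proof of Lemma \ref{lem:op}]
Part (a) holds because $\min_id_i\to\infty$ by Conditions \ref{c:scale}(a) and \ref{c:deg}(b).

For part (b), let $K_n=\rho_n^{-1}G_n$ and $\lambda_n=K_n1$, so that
$\lambda_n(j)=\deg(j)/(n\rho_n)$. Put $y_n(j)=n\rho_ng_n(j)/d_j$. Then $P_ng_n=K_ny_n$, and
$\lambda_ny_n=g_n$ wherever $\lambda_n\ne0$. As $K_n$ is nonnegative and symmetric, every
bounded measurable $b$ satisfies
\[
\norm{P_ng_n-K_nb}_1\le\iint K_n(t,u)\,|y_n(u)-b(u)|\,dt\,du
=\norm{\lambda_n(y_n-b)}_1\le\norm{g_n-\lambda_nb}_1 .
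\]
By \eqref{eq:cut}, each of $\norm{K_nb-\cL b}_1$ and $\norm{(\lambda_n-\lambda)b}_1$ is at most
$4\norm{b}_\infty\norm{K_n-\cL}_\square$. Hence
\begin{equation}\label{eq:key}
\norm{P_ng_n-\cL b}_1\le\norm{g_n-\lambda b}_1+8\norm{b}_\infty\norm{K_n-\cL}_\square .
\end{equation}
Condition \ref{c:kernel}(b) gives $\lambda\ge c$, so we may take $b=g/\lambda$. This shows that
$P_ng_n\to\cL(g/\lambda)$ in $L^1$. Finally, $|P_ng_n|\le\norm{g_n}_\infty s_n$ and
$s_n(i)\le\deg(i)/\min_jd_j$. Condition \ref{c:deg} thus gives $\norm{s_n}_4=O(1)$, and Vitali's
theorem yields convergence in $L^2$.
\end{proof}

\section{Proof of Proposition \ref{prop:sum} and Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Proposition \ref{prop:sum}]
For $f\in\F$ and $0<\delta<1-\pi$, the derivative $f'(w,\pi)$ lies within $C\delta$ of
$(f(w,\pi+\delta)-f(w,\pi))/\delta$. By Definition \ref{def:conv}(b), these difference quotients
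for $v_n$ converge in $L^1$ to those for $\ell$. Hence $\limsup_n\norm{h_n-h}_1\le2C\delta$ for
every such $\delta$, and so $h_n\to h$ in $L^1$. Lemma \ref{lem:op}(b) gives
$P_nh_n\to\cL(h/\lambda)$ in $L^2$. The other two terms of $\psi_n$ are uniformly bounded and
converge in $L^1$, hence in $L^2$. Therefore $\psi_n\to\psi$ in $L^2$.

Consider $Z_n=n^{-1/2}\sum_i\psi_n(i)(W_i-\pi)$. Its variance is
$\pi(1-\pi)\norm{\psi_n}_2^2$, and its $i$th summand is bounded by
\[
\frac{|\psi_n(i)|}{\sqrt n}=\norm{\psi_n1_{I_i}}_2\le\norm{\psi_n-\psi}_2+\norm{\psi1_{I_i}}_2 .
\]
This tends to zero uniformly in $i$ because $\psi^2$ is integrable. By Lindeberg's theorem,
$Z_n\limd N(0,\pi(1-\pi)\norm{\psi}_2^2)$.

Lemma \ref{lem:op}(a) gives $\norm{e_n}_2\to0$. Since $0\le e_n\le1$, Lemma \ref{lem:op}(b) with
$g_n=e_n$ and $g=0$ gives $\norm{P_ne_n}_2\to0$. By Lemma \ref{lem:lin}, the centered variable
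$n^{-1/2}\sum_i(Y_i-\E[Y_i])-Z_n$ has vanishing variance. Slutsky's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $w\in\{0,1\}$, take constants $a_w$ and convergent real sequences $m_n(w)\to m(w)$, and set
\[
S_n(w)=\frac1{\sqrt n}\sum_{i=1}^n1_{\{W_i=w\}}\big(Y_i-m_n(w)\big).
\]
After enlarging $C$, the functions $a_w(f_i(w,x)-m_n(w))$ belong to $\F$. On the graphs $G_n$,
they form a convergent sequence of populations with limiting outcome function
$a_w(\ell(t,w,x)-m(w))$. Applied to these populations, Proposition \ref{prop:sum} shows that
$a_1S_n(1)+a_0S_n(0)$, centered at its mean, has a Gaussian limit. For $a_1=1/\pi$ and
$a_0=-1/(1-\pi)$, the function $h$ in the proposition becomes
$\ell'(\cdot,1,\pi)-\ell'(\cdot,0,\pi)$. Thus $T_n=S_n(1)/\pi-S_n(0)/(1-\pi)$ satisfies
\begin{equation}\label{eq:T}
T_n-\E[T_n]\limd N\Big(0,\ \pi(1-\pi)\,\E[(\cR-\mu+\cQ)^2]\Big),\qquad
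\mu=\frac{m(1)}{\pi}+\frac{m(0)}{1-\pi}.
\end{equation}

For the HT estimator, take $m_n=0$. Then $T_n=\sqrt n\,\hat\tau_n^{\HT}$, and
$\E[T_n]=\sqrt n\,\overline\tau_n$ by the independence in \eqref{eq:R}. So \eqref{eq:T} is the
first claim.

For the H\'ajek estimator, take $m_n(w)=n^{-1}\sum_i\E[f_i(w,R_i)]$, so that
$\overline\tau_n=m_n(1)-m_n(0)$. By \eqref{eq:R}, $m_n(w)$ differs from $n^{-1}\sum_if_i(w,\pi)$
by at most $C\norm{e_n}_1$, which tends to zero. Hence $m_n(w)\to\E[\ell(U,w,\pi)]$ and
$\mu=\E[\cR]$. The independence in \eqref{eq:R} gives $\E[S_n(w)]=0$, so the choices
$(a_1,a_0)=(1,0)$ and $(0,1)$ show that $S_n(1)$ and $S_n(0)$ are $O_p(1)$. Since
$\hat\pi\to\pi$ in probability, on the event $0<\hat\pi<1$ we have
\[
\sqrt n\,(\hat\tau_n^{\Haj}-\overline\tau_n)
=\frac{S_n(1)}{\hat\pi}-\frac{S_n(0)}{1-\hat\pi}=T_n+o_p(1).
\]
The second claim now follows from \eqref{eq:T}, because $\E[T_n]=0$ and
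$\E[(\cR-\E[\cR]+\cQ)^2]=\Var(\cR+\cQ)+(\E[\cQ])^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:weak}}

\begin{proof}
Appendix \ref{app:main} uses Conditions \ref{c:scale}--\ref{c:deg} only through Lemma
\ref{lem:op}, so it suffices to prove that lemma under (i)--(iii). We keep the notation of
Appendix \ref{app:op} and fix $\varepsilon>0$.

For part (a), we have $e_n^2\le1$ everywhere and $e_n^2\le1/(n\rho_n\varepsilon)$ on
$\{\lambda_n>\varepsilon\}$. Moreover, $\lambda_n\to\lambda$ in $L^1$ by \eqref{eq:cut}. By (i),
$\limsup_n\norm{e_n}_2^2$ is then at most the measure of $\{\lambda\le2\varepsilon\}$. By (ii),
this measure tends to zero with $\varepsilon$.

For part (b), Tonelli's theorem gives $\norm{\cL(q/\lambda)}_1\le\norm{q}_1$ for every integrable
$q$. In particular, $\cL(g/\lambda)$ is well defined. Inequality \eqref{eq:key} was derived
without Conditions \ref{c:scale}--\ref{c:deg}, and we apply it to the bounded function
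$b=(g/\lambda)1_{\{\lambda>\varepsilon\}}$. Both $\norm{g-\lambda b}_1$ and
$\norm{\cL(g/\lambda)-\cL b}_1$ are at most $\norm{g1_{\{\lambda\le\varepsilon\}}}_1$, so
\[
\limsup_{n\to\infty}\,\norm{P_ng_n-\cL(g/\lambda)}_1\le2\norm{g1_{\{\lambda\le\varepsilon\}}}_1 .
\]
Letting $\varepsilon\to0$ gives convergence in $L^1$. Since $|P_ng_n|\le\norm{g_n}_\infty s_n$,
assumption (iii) and Vitali's theorem give convergence in $L^2$.
\end{proof}

\end{document}
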